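\documentclass[11pt]{article}
\usepackage[british]{babel}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\rholabel}{\rho_{\mathrm{label}}}
\newcommand{\Dtr}{D_{\mathrm{train}}}
\newcommand{\Ccov}{\mathcal{C}}
\newcommand{\Jhat}{\widehat J_{n,K}^{\phi,\tau}}
\newcommand{\bcov}{b_{\mathrm{cov}}}

\title{Sharp Generalisation Bounds for RLHF\\ under Reward Shift and Clipped KL Regularisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning from human feedback (RLHF) assesses a policy through finitely many prompts, a learned reward, and clipped log-probability ratios. Tang, Chen and He (2026) bound the resulting error by a reward shift term, a clipping term, and a sampling term of order $(1+\beta\tau)\sqrt{k/n}$. Here $\beta$ is the regularisation strength, $\tau$ the clipping threshold, $k$ the PAC-Bayes complexity, and $n$ the number of prompts. We sharpen all three terms under weaker assumptions. (1) The sampling error is of order $n^{-1/2}+\sqrt{b\Delta k/n}+bk/n$, where $\Delta$ measures suboptimality for the learned reward. Complexity is thus paid for at rate $1/n$ near the optimum. The scale $b$ is at most logarithmic in the coverage and in $n$, even without clipping. (2) The reward shift term is replaced by its exact worst-case value. (3) Clipping has the critical threshold $1+1/\beta$, above which one rejection step at deployment removes the clipping error from the performance guarantee. A lower bound against all estimators determines the minimax error for finite policy classes, up to absolute constants, in all parameters simultaneously.
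\end{abstract}

\section{Introduction}

Reinforcement learning from human feedback (RLHF) adapts a language model by maximising a learned reward under a Kullback-Leibler (KL) penalty \citep{ziegler,ouyang}. The policy is chosen on one set of prompts and deployed on others, so one needs to know how far its empirical objective can lie from its true objective.

\citet{tang} answer this question with a PAC-Bayes bound that allows the reward to shift and the KL penalty to be sampled and clipped. Their theorem, recalled in eq.~\eqref{eq:old}, is the starting point of this paper. It leaves three issues open.

\emph{Slow dependence on complexity.} The sampling term has order $\sqrt{k/n}$ for every policy, however well it has been trained.

\emph{Reliance on clipping.} The sampling term grows linearly in $\tau$, so the bound is void for the unclipped objective. A finite $\tau$ leaves a bias that more data do not reduce.

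\emph{Optimality.} No lower bound shows which of these costs are real.

We resolve these issues by analysing the reward and the penalty together. For the optimal regularised policy, their difference depends on the prompt alone. For any other policy, the remainder is a log-likelihood ratio whose fluctuations are controlled by its mean, which is the suboptimality of the policy. This leads to (1) a \emph{generalisation bound} with a fast complexity term and an exact reward shift term, valid with or without clipping (Theorem~\ref{thm:main}); (2) a \emph{matching minimax lower bound} (Theorem~\ref{thm:minimax}); and (3) a \emph{guarantee with no clipping error} for a simple modification of the policy, with no coverage or integrability assumption (Theorem~\ref{thm:guard}).

The results also bear on practice. They identify the thresholds at which clipping cannot be exploited, permit the threshold to be chosen from the data, and show which variances govern the allocation of rollouts.

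\section{Related Work}

\paragraph{Generalisation theory of RLHF}
To our knowledge, eq.~\eqref{eq:old} is the best existing bound for the error studied here. \citet{li} obtain dimension-free $\widetilde O(n^{-1/2})$ bounds by algorithmic stability, for linear rewards and an exact KL penalty. \citet{zhu} prove PAC-Bayes compression bounds on task accuracy under verifiable rewards, separating prompt randomness from generation randomness.

\paragraph{Fast rates}
KL regularisation is known to accelerate learning. \citet{zhao} prove an $O(1/\epsilon)$ sample complexity when a reward is fitted to noisy feedback and its optimal policy is supplied by an oracle; see \citet{liu} for the sequential setting. We instead bound the evaluation error of arbitrary data-dependent policies. The identity between suboptimality and a reverse KL divergence is standard \citep{korbak,rafailov}. Controlling the moments of a log-likelihood ratio by a divergence is also classical \citep{wong,grunwald,kaji}, and we adapt that idea to clipped ratios. Our concentration step uses the Cram\'er-transform argument of \citet{casado}.

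\paragraph{Reward shift}
Truncating a density ratio is a familiar device in importance sampling \citep{ionides} and in inference-time alignment \citep{huang}. Our reward shift term is an instance of the interpolation functional between $L^1$ and $L^2$ \citep{holmstedt}. The duality behind it is not new.

\paragraph{Clipped KL regularisation}
The closest work to our treatment of clipping is that of \citet{lwz}, who combine clipped objectives with truncation to study reverse-KL distillation from a teacher. Here the teacher's role is played by an optimal policy known only up to normalisation, and the clip acts on the ratio to the reference policy. This is where the critical threshold comes from. Rejecting responses with large likelihood ratios appears in \citet{block} and \citet{vyas}.

\section{Preliminaries}

\paragraph{RLHF}
We use the model of \citet{tang} and identify distributions with their densities. Prompts follow $\rho$. The policies $\pi_\theta$, $\theta\in\Theta$, are absolutely continuous with respect to a reference policy $\piref$. The target reward $r^\star$ and the learned reward $\hat r_\phi$ take values in $[0,1]$, and $\phi$ is fixed before the evaluation sample is drawn. The reward model is trained on $\Dtr=\rholabel(x)\piref(y\mid x)$, while the policy induces $D_\theta=\rho(x)\pi_\theta(y\mid x)$. Write
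\[
L=\E_{\Dtr}[(\hat r_\phi-r^\star)^2],\qquad
\Ccov(\theta)=\sqrt{1+\chi^2(D_\theta\|\Dtr)}\in[1,\infty].
\]

\paragraph{Clipped KL regularisation}
Fix $\beta>0$ and $\tau\in(0,\infty]$. Let $\ell_\theta=\log(\pi_\theta/\piref)$, and let $\ell_\theta^\tau$ be its projection onto $[-\tau,\tau]$. The exact and clipped objectives for a reward $r$ are
\[
J^r(\theta)=\E_{D_\theta}[r-\beta\ell_\theta],\qquad
J^{r,\tau}(\theta)=\E_{D_\theta}[r-\beta\ell_\theta^\tau].
\]
Superscripts $\star$ and $\phi$ stand for $r^\star$ and $\hat r_\phi$. We also write $J^r(\pi)$ for a general policy $\pi$.

\paragraph{Generalisation}
The prompts $x_1,\dots,x_n$ are i.i.d.\ from $\rho$. For each $\theta$, given the prompts, the rollouts $y_{i,j}(\theta)\sim\pi_\theta(\cdot\mid x_i)$, $i\le n$, $j\le K$, are independent. They are jointly measurable in $\theta$ and the sample, and their dependence across $\theta$ is arbitrary. The empirical objective is
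\[
\Jhat(\theta)=\frac1{nK}\sum_{i,j}(\hat r_\phi-\beta\ell_\theta^\tau)(x_i,y_{i,j}(\theta)).
\]
An objective evaluated at a posterior $Q$ is its average over $\theta\sim Q$. The symbol $\E_Q$ denotes expectation over both $\theta\sim Q$ and $(X,Y)\sim D_\theta$. Fix $\delta\in(0,1)$ and a prior $P$ independent of the sample, and put
\[
k=\KL(Q\|P)+\log\frac8\delta,\qquad
u=\frac{k+2\log(2+k)}{n},\qquad
\Gamma(Q)=\beta\,\E_Q|\ell_\theta-\ell_\theta^\tau|.
\]
Only posteriors with $k<\infty$ are considered. Theorem~2 of \citet{tang} assumes finite $\tau$, finite coverage and integrable log ratios. It states that, with probability at least $1-\delta$, for all $Q$,
\begin{equation}\label{eq:old}
|\Jhat(Q)-J^\star(Q)|\le
(1+2\beta\tau)\Big(1+\frac1{\sqrt K}\Big)\sqrt{\frac{k}{2n}}
+\E_{\theta\sim Q}[\Ccov(\theta)]\sqrt L+\Gamma(Q).
\end{equation}
Our proofs do not use this result.

\section{Main Results}

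We treat the three sources of error in turn, combine them, and then prove optimality. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Decomposing Generalisation Error}

Define
\[
V(x)=\beta\log\E_{Y\sim\piref(\cdot\mid x)}e^{\hat r_\phi(x,Y)/\beta}\in[0,1],
\qquad
\ell^\circ=\frac{\hat r_\phi-V}{\beta}\in\Big[-\frac1\beta,\frac1\beta\Big].
\]
The \emph{Gibbs policy} is $\pi^\circ=e^{\ell^\circ}\piref$. Let $g=\ell_\theta-\ell^\circ=\log(\pi_\theta/\pi^\circ)$ and $h=\ell_\theta^\tau-\ell^\circ$. Pointwise,
\begin{equation}\label{eq:identity}
\hat r_\phi-\beta\ell_\theta=V-\beta g,\qquad
\hat r_\phi-\beta\ell_\theta^\tau=V-\beta h.
\end{equation}

\begin{definition}[Optimality gaps]
With $\widehat V=\frac1n\sum_iV(x_i)$, the exact, clipped and empirical gaps are
\[
\Delta(Q)=\beta\,\E_Q g,\qquad
\Delta^\tau(Q)=\beta\,\E_Q h,\qquad
\widehat\Delta(Q)=\widehat V-\Jhat(Q).
\]
\end{definition}

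Since $\E_Qg$ is an average KL divergence to $\pi^\circ$, eq.~\eqref{eq:identity} gives $\max_\pi J^\phi(\pi)=\E_\rho V$ and $\Delta(Q)=\max_\pi J^\phi(\pi)-J^\phi(Q)$. Hence $\Delta$ is the quantity that RLHF training aims to minimise. It does not involve $r^\star$.

\begin{lemma}[Centred decomposition]\label{lem:decomp}
If $\Delta(Q)<\infty$ and $\Jhat(Q)$ is finite, then
\[
\Jhat(Q)-J^\star(Q)=
\underbrace{(\widehat V-\E_\rho V)+(\Delta^\tau(Q)-\widehat\Delta(Q))}_{\text{sampling error}}
+\underbrace{\E_Q[\hat r_\phi-r^\star]}_{\text{reward shift error}}
+\underbrace{\beta\,\E_Q[\ell_\theta-\ell_\theta^\tau]}_{\text{KL clipping error}}.
\]
\end{lemma}

The first bracket is the same for every posterior, so it incurs no complexity cost.

\subsection{Sampling Error Bound}

The second bracket is governed by two quantities:
\[
S(Q)=\beta\,\E_Q\psi(|h|),\quad\text{where }\psi(z)=z-1+e^{-z},
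\qquad\text{and}\qquad G(Q)=\E_Qe^{\ell_\theta/2}.
\]

\begin{lemma}[The gap controls the noise]\label{lem:self}
For every $Q$:
(a) $S(Q)\le\Delta(Q)+\Gamma(Q)$;
(b) if $\tau\ge1/\beta$, then $|h|\le|g|$ and $S(Q)\le\Delta(Q)$;
(c) if $2+1/\beta\le\tau<\infty$, then $S(Q)\le\frac76\Delta^\tau(Q)$ and $\Delta^\tau(Q)\le\frac76\Delta(Q)$.
\end{lemma}

\begin{lemma}[Coverage controls the tails]\label{lem:tails}
For every $Q$, we have $1\le G(Q)\le\E_{\theta\sim Q}\Ccov(\theta)$. If $G(Q)<\infty$, then
\[
\Delta(Q)\le1+2\beta\log G(Q),\qquad \Gamma(Q)\le2\beta G(Q)e^{-\tau/2}.
\]
\end{lemma}

In particular, the coverage assumption behind eq.~\eqref{eq:old} already implies its integrability assumption. For numbers $\bar\Delta\ge0$ and $\bar G\ge1$, define the scales
\begin{equation}\label{eq:scales}
b_\tau=1+\beta(\tau+2),\qquad
\bcov=6+12\beta\log\Big(8\bar G\Big(1+\frac{\beta}{\bar\Delta+\beta u}\Big)\Big).
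\end{equation}

\begin{lemma}[Sampling error bound]\label{lem:sampling}
Let $\varepsilon_0=\sqrt{\log(6/\delta)/(2n)}$. With probability at least $1-\delta$, we have $|\widehat V-\E_\rho V|\le\varepsilon_0$, and the following hold for all $Q$.
\begin{enumerate}
\item[(a)] If $\tau<\infty$, then $|\Jhat(Q)-J^{\phi,\tau}(Q)|\le(1+2\beta\tau)\sqrt{u/2}$.
\item[(b)] If $\tau<\infty$, then $|\widehat\Delta(Q)-\Delta^\tau(Q)|\le\sqrt{2b_\tau S(Q)u}+b_\tau u/2$.
\item[(c)] If $1/\beta\le\tau\le\infty$, then for all finite $\bar\Delta\ge\Delta(Q)$ and $\bar G\ge G(Q)$,
\[
|\widehat\Delta(Q)-\Delta^\tau(Q)|\le\sqrt{2\bcov\bar\Delta u}+\bcov u/2.
\]
\end{enumerate}
\end{lemma}

\paragraph{Proof sketch}
A prompt together with its rollouts forms one i.i.d.\ observation. A PAC-Bayes bound on its Cram\'er transform lets us choose the Chernoff parameter after $Q$. The left tail of $g$ is controlled by $\E_Qe^{-g}\le1$. Its right tail is controlled by the clip in (b), and by $G(Q)$ in (c). See Appendix~\ref{app:sampling}.

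\subsection{Reward Shift Error Bound}

\begin{definition}[Shift modulus]
For a distribution $D$, let $w=D/\Dtr$, with $w=\infty$ where $\Dtr=0$. Define
\[
\Omega(D)=\inf_{t>0}\Big\{\sqrt{L\,\E_{\Dtr}[(w\wedge t)^2]}+1-\E_{\Dtr}[w\wedge t]\Big\}.
\]
\end{definition}

\begin{lemma}[Exact reward shift error]\label{lem:shift}
For every $D$,
\[
\Omega(D)=\max\{\E_D\eta:\ |\eta|\le1,\ \E_{\Dtr}\eta^2\le L\},
\]
and a maximiser takes values in $[0,1]$. Consequently, with $D_Q=\E_{\theta\sim Q}D_\theta$, we have $|\E_Q[\hat r_\phi-r^\star]|\le\Omega(D_Q)\le1$. If the average coverage is finite, then also $\Omega(D_Q)\le\E_{\theta\sim Q}[\Ccov(\theta)]\sqrt L$.
\end{lemma}

\begin{remark}
No smaller bound can be deduced from $D_Q$, $\Dtr$ and the error level $L$ alone. If $D_Q\ll\Dtr$, then $\Omega(D_Q)\to0$ as $L\to0$, even when the $\chi^2$ divergence is infinite.
\end{remark}

\subsection{KL Clipping Error Bound}

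By Lemma~\ref{lem:tails}, the clipping error decays exponentially in $\tau$ under coverage. Without coverage it can be arbitrarily large, since the clip hides the cost of extreme responses. One rejection step repairs this.

\begin{definition}[Guarded policy]
Let $\tau<\infty$. The policy $\widetilde\pi_\theta$ draws $y\sim\pi_\theta(\cdot\mid x)$ and keeps it with probability $\min\{1,e^{\tau-\ell_\theta(x,y)}\}$. Otherwise it returns a fresh draw from $\piref(\cdot\mid x)$.
\end{definition}

\begin{lemma}[Critical clipping threshold]\label{lem:guard}
Let $\tau_c=1+1/\beta$ and $\tau<\infty$.
\begin{enumerate}
\item[(a)] For every policy $\pi_\theta$ and every reward $r$ with values in $[0,1]$,
\[
J^{r,\tau}(\theta)\le J^r(\widetilde\pi_\theta)+\beta\,\psi\big((\tau_c-\tau)_+\big).
\]
The last term is zero for $\tau\ge\tau_c$. The coverage coefficient of $\widetilde\pi_\theta$ is at most $\Ccov(\theta)$.
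\item[(b)] For every $\tau<\tau_c$, there are $\piref$, $r$ and $\pi$ with $J^{r,\tau}(\pi)>\max_{\pi'}J^r(\pi')$. If also $\tau\ge\tau_c/2$, the excess can be arbitrarily close to $\beta\psi(\tau_c-\tau)$.
\end{enumerate}
\end{lemma}

\paragraph{Proof sketch}
Each unit of rejected mass has already been charged $\beta\tau$ by the clipped objective. Moving it to $\piref$ loses at most $1$ in reward and adds at most $\beta$ to the remaining penalty. The two balance at $\beta\tau=1+\beta$. See Appendix~\ref{app:shift}.

\subsection{Data-Dependent PAC-Bayes Bound}

The preceding lemmas give the main theorem. A fixed policy corresponds to taking $P=Q$ to be a point mass.

\begin{theorem}[Gap-dependent generalisation bound]\label{thm:main}
Fix $\tau\in(0,\infty]$. With probability at least $1-\delta$, the following holds simultaneously for all posteriors $Q$, all finite $\bar\Delta\ge\Delta(Q)+\Gamma(Q)\mathbf 1\{\beta\tau<1\}$, and all $\bar G\in[G(Q),\infty]$ such that $b=\min\{b_\tau,\bcov\}$, defined by eq.~\eqref{eq:scales}, is finite:
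\begin{equation}\label{eq:main}
\begin{aligned}
|\Jhat(Q)-J^\star(Q)|\le{}&
\underbrace{\min\Big\{(1+2\beta\tau)\sqrt{\frac u2},\ \ \varepsilon_0+\sqrt{2b\bar\Delta u}+\frac{bu}2\Big\}}_{\text{sampling error}}\\
&+\underbrace{\Omega(D_Q)}_{\text{reward shift error}}
+\underbrace{\beta\,\big|\E_Q[\ell_\theta-\ell_\theta^\tau]\big|}_{\text{KL clipping error}}.
\end{aligned}
\end{equation}
\end{theorem}

\begin{remark}[Term-by-term comparison]
Theorem~\ref{thm:main} applies whenever the right side of eq.~\eqref{eq:old} is finite, and its last two terms never exceed those of eq.~\eqref{eq:old}. The first entry of the minimum is at most the earlier sampling term if $K\le3$ or $k\ge\sqrt K\log(2+k)$. It is always at most $1.54$ times that term. The summand $2\log(2+k)$ in $u$ pays for tuning the Chernoff parameter to $Q$. The proof of eq.~\eqref{eq:old} makes this choice after fixing its event, without a corresponding correction.
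\end{remark}

\begin{remark}[Improved rate]
If $\bar\Delta=O(bk/n)$, the sampling error is $O(\varepsilon_0+bk/n)$. For example, with $k\asymp\sqrt n$ and fixed $\beta,\tau,\delta$, it falls from order $n^{-1/4}$ to order $n^{-1/2}$.
\end{remark}

\begin{remark}[Improvement for arbitrary gaps]
Let $\tau=\infty$, $u\le1$ and $B=1+\beta\log(8G(Q))$. By Lemma~\ref{lem:tails}, we may take $\bar\Delta=2B$ and $\bar G=G(Q)$, so $b\le16B$. The sampling error is then at most $17B\sqrt u$, and there is no clipping error.

No threshold achieves this order in eq.~\eqref{eq:old}. Suppose $\alpha=(1+K^{-1/2})\sqrt{k/(2n)}<1/2$. Take one prompt and two responses, one of which has policy mass $2\alpha$ and reference mass $4\alpha^2$. Then $\Ccov^2\le2$, yet the right side of eq.~\eqref{eq:old} is at least $2\beta\alpha\log(1/(2\alpha))$ for every $\tau$.
\end{remark}

\subsection{Minimax Lower Bound}

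Fix integers $M,K\ge1$ and numbers $\beta>0$, $\bar C\ge4$, $\bar L\ge0$ and $0<\bar\Delta\le1+2\beta\log\bar C$. An \emph{instance} consists of $\rho,\rholabel,\piref,\hat r_\phi,r^\star$ and $M$ candidate policies, subject to
\[
L\le\bar L,\qquad \Ccov(m)\le\bar C,\qquad \Delta(m)\le\bar\Delta\qquad(m=1,\dots,M).
\]
By Lemma~\ref{lem:tails}, the upper limit on $\bar\Delta$ loses no generality. An \emph{estimator} knows everything except $\rho$ and $r^\star$, observes the prompts and all rollouts, and may randomise. It outputs numbers $\check J(1),\dots,\check J(M)$, and its error is $\max_m|\check J(m)-J^\star(m)|$.

\begin{theorem}[Minimax generalisation error]\label{thm:minimax}
Let $\delta\le1/8$ and $v=\log(M/\delta)/n\le1$. Put $\bar b=1+\beta\log(\bar C(1+\beta/\bar\Delta))$ and
\[
R=\sqrt{\frac{\log(1/\delta)}n}
+\min\Big\{\bar\Delta,\sqrt{\bar b\bar\Delta v}\Big\}
+\min\Big\{1,\bar C\sqrt{\bar L}\Big\}.
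\]
\begin{enumerate}
\item[(a)] Every estimator has, on some instance, error at least $R/28$ with probability greater than $\delta$.
\item[(b)] Some estimator has, on every instance, error at most $100R$ with probability at least $1-\delta$. The unclipped empirical objective achieves this if $\bar\Delta\ge\bar bv$. Otherwise $\check J(m)=\widehat V$ does.
\end{enumerate}
\end{theorem}

\paragraph{Proof sketch}
For the middle term, each candidate equals the Gibbs policy except on its own set of prompts. There it gives a response of low reward and low reference probability. The sample cannot reveal that one of these $M$ sets has become slightly more likely. See Appendix~\ref{app:lower}.

\begin{remark}
For $\bar\Delta\ge\bar bv$, Theorem~\ref{thm:main} is therefore optimal up to absolute constants, including the logarithms of the coverage and of $1/\bar\Delta$. For smaller gaps, we do not claim that the empirical objective is an optimal estimator. The minimax rate does not depend on $K$.
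\end{remark}

\subsection{Generalisation Bound without Clipping Error}

For the guarded policy, the clipping term disappears, and the population gap can be replaced by the empirical gap. Write $\widetilde J^r(Q)=\E_{\theta\sim Q}J^r(\widetilde\pi_\theta)$ and $\widetilde D_Q=\E_{\theta\sim Q}[\rho\,\widetilde\pi_\theta]$.

\begin{theorem}[Guarded generalisation bound]\label{thm:guard}
Let $2+1/\beta\le\tau<\infty$ and $\varepsilon(Q)=\sqrt{3b_\tau\widehat\Delta(Q)_+u}+5b_\tau u$. With probability at least $1-\delta$, for all $Q$,
\begin{align}
\widetilde J^\star(Q)&\ge\Jhat(Q)-\varepsilon_0-\varepsilon(Q)-\Omega(\widetilde D_Q),\label{eq:cert}\\
\max_\pi J^\phi(\pi)-\widetilde J^\phi(Q)&\le\widehat\Delta(Q)+\varepsilon(Q).\label{eq:gapcert}
\end{align}
Neither $\Delta(Q)$ nor the coverage needs to be finite. If the average coverage is finite, then $\Omega(\widetilde D_Q)\le\E_{\theta\sim Q}[\Ccov(\theta)]\sqrt L$.
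\end{theorem}

\begin{remark}
Evaluating $\widehat\Delta(Q)$ requires the normalisers $V(x_i)$. Both inequalities remain true when $\widehat V$ is replaced by any upper bound, such as $1$. As in eq.~\eqref{eq:old}, $L$ is an oracle quantity.
\end{remark}

\section{Special Cases}

The bounds on $\KL(Q\|P)$ in \citet{tang}, including the one for the Ornstein-Uhlenbeck model of stochastic gradient descent, can be inserted in Theorems~\ref{thm:main} and~\ref{thm:guard} unchanged. For a uniform prior on a finite class, we also obtain a guarantee for checkpoint selection. The procedure never computes $V$.

\begin{corollary}[Finite candidate class]\label{cor:finite}
Let $\tau=2+1/\beta$, and let $\hat\theta$ maximise $\Jhat$ over $M$ arbitrary candidates fixed in advance. Define $u$ with $k=\log(8M/\delta)$. With probability at least $1-\delta$,
\[
\max_\pi J^\phi(\pi)-J^\phi(\widetilde\pi_{\hat\theta})\le\frac72\min_m\Delta(m)+16(1+2\beta)u.
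\]
\end{corollary}

\begin{remark}
For $\delta<1/4$, no rule that sees only the sample and returns an unmodified candidate has such a guarantee. Take prompts $\{0,1,2\}$. Let candidate $m\in\{1,2\}$ equal $\pi^\circ$ except on prompt $m$, where its gap is an arbitrarily large number $H$. Let $\rho_m$ put mass $1/(2n)$ on prompt $m$ and the rest on prompt $0$. With probability at least $1/2$, only prompt $0$ is seen, and the data then have the same law under $\rho_1$ and $\rho_2$. So for some $m$, the rule selects candidate $m$ under $\rho_m$ with probability at least $1/4$. That candidate has gap $H/(2n)$, while the other has gap zero.
\end{remark}

\section{Practical Implications}

\subsection{Choice of KL clipping threshold}

During \emph{optimisation}, the policy can exploit the clip. If $\tau\ge1+1/\beta$, the Gibbs policy is never clipped, and by Lemma~\ref{lem:guard}(a) it also maximises the clipped objective. By Lemma~\ref{lem:guard}(b), every smaller threshold can report a value that no policy attains.

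During \emph{evaluation}, the bound does not require clipping once $G(Q)<\infty$. One may nevertheless choose a threshold from the sample, a step that \citet{tang} leave as a heuristic. By the triangle inequality, the bound of Theorem~\ref{thm:main} for $\tau=\infty$ holds for all thresholds at once after adding the observed quantity $|\Jhat(Q)-\widehat J_{n,K}^{\phi,\infty}(Q)|$.

\subsection{Budget allocation across prompts and rollouts}

Extra rollouts do not change the minimax rate, but they help when the gap is spread evenly over prompts.

\begin{corollary}[Prompt and rollout contributions]\label{cor:budget}
Let $\tau<\infty$ and $\sigma^2(Q)=\beta^2\,\E_{\theta\sim Q}\Var_\rho(\E_{D_\theta}[h\mid X])$. On the event of Lemma~\ref{lem:sampling}, for all $Q$,
\[
|\Jhat(Q)-J^{\phi,\tau}(Q)|\le\varepsilon_0+\sqrt{2\Big(\sigma^2(Q)+\frac{b_\tau S(Q)}K\Big)u}+\frac23b_\tau u.
\]
\end{corollary}

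This bound improves by at most a constant factor once $K$ exceeds $b_\tau S(Q)/\sigma^2(Q)$. Variation in the optimal value $V$ across prompts enters only through $\varepsilon_0$ and is never multiplied by the complexity.

\section{Conclusions}

The sampling error of RLHF is governed by how far the policy is from optimal for its own reward model. This yields a generalisation bound with a fast complexity term, an exact reward shift term, and no need for clipping under coverage. For finite classes, we have determined the minimax error up to absolute constants. When clipping is used, $1+1/\beta$ is the smallest threshold that never inflates the optimal value, and one rejection step then turns the clipped objective into a lower bound on the exact one.

\appendix

\section{Notation}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$k,\ u$ & PAC-Bayes complexity, and $(k+2\log(2+k))/n$\\
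$\pi^\circ,\ \ell^\circ,\ V$ & Gibbs policy, its log ratio, and its value at a prompt\\
$g,\ h$ & Exact and clipped log ratios, each minus $\ell^\circ$\\
$\Delta,\ \Delta^\tau,\ \widehat\Delta$ & Exact, clipped and empirical gaps\\
$S,\ G,\ \Gamma$ & $\beta\E_Q\psi(|h|)$, \ $\E_Qe^{\ell_\theta/2}$, \ $\beta\E_Q|\ell_\theta-\ell_\theta^\tau|$\\
$\Omega,\ \widetilde\pi_\theta$ & Shift modulus and guarded policy\\
$\psi(z),\ f(z)$ & $z-1+e^{-z}$, and $\psi(-z)=e^z-1-z$\\
\bottomrule
\end{tabular}
\end{center}

\section{Definitions and Lemmas}

We use two standard facts \citep{blm}. Hoeffding's lemma states that $\log\E e^{\lambda(Z-\E Z)}\le\lambda^2c^2/8$ if $Z$ lies in an interval of length $c$. Hence an average of $n$ i.i.d.\ copies deviates from its mean by more than $t$ with probability at most $2e^{-2nt^2/c^2}$. The change-of-measure inequality states that $\E_{\theta\sim Q}U\le\KL(Q\|P)+\log\E_{\theta\sim P}e^U$ for measurable $U$ bounded below.

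\begin{lemma}[Scalar inequalities]\label{lem:scalar}
The functions $\psi$ and $f$ are convex and nonnegative. On $[0,\infty)$, both are increasing and $\psi$ is $1$-Lipschitz. Moreover:
\begin{enumerate}
\item[(i)] $\psi(|z|)\le\psi(z)$ and $f(z)\le f(|z|)$ for all $z$;
\item[(ii)] $z^2\le(2+z)\psi(z)$ for $z\ge0$;
\item[(iii)] $f(cz)\le c^2f(z)$ for $z\ge0$ and $0\le c\le1$;
\item[(iv)] $f(z)\le z^2/(2(1-z/3))$ for $0\le z<3$.
\end{enumerate}
\end{lemma}

\begin{proof}
The opening claims follow by differentiation. Item (i) is the inequality $\sinh z\ge z$ for $z\ge0$. In (ii), the difference of the two sides is $z-2+(2+z)e^{-z}$. It vanishes at zero and has derivative $1-(1+z)e^{-z}\ge0$. Items (iii) and (iv) follow from $f(z)=\sum_{j\ge2}z^j/j!$ and $j!\ge2\cdot3^{j-2}$.
\end{proof}

The next lemma is a two-sided variant of the bound of \citet{casado}, with $2\log(2+k)$ in place of their $\log n$.

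\begin{lemma}[PAC-Bayes-Chernoff bound]\label{lem:pb}
For each $\theta$, let $\xi_1(\theta),\dots,\xi_n(\theta)$ be i.i.d.\ real random variables, jointly measurable in $\theta$ and the sample, with average $\bar\xi(\theta)$. When they have a finite mean $\mu_\theta$, put
\[
\Psi_\theta(\lambda)=\max_\pm\log\E e^{\pm\lambda(\xi_1(\theta)-\mu_\theta)}.
\]
With probability at least $1-\delta/3$, the following holds for all $Q$ and all $s,c\ge0$. If $\mu_\theta$ is finite for $Q$-almost every $\theta$, and
\[
\E_{\theta\sim Q}\Psi_\theta(\lambda)\le\frac{\lambda^2s}{2(1-c\lambda)}\qquad\text{for }0<\lambda<1/c,
\]
then $\E_{\theta\sim Q}|\bar\xi(\theta)-\mu_\theta|\le\sqrt{2su}+cu$.
\end{lemma}

\begin{proof}
Let $\Lambda_\theta(\lambda)=\log\E e^{\lambda\xi_1(\theta)}\in(-\infty,\infty]$ and
\[
T_\theta=n\sup_{\lambda\in\mathbb R}\{\lambda\bar\xi(\theta)-\Lambda_\theta(\lambda)\}\ge0.
\]
The supremum may be restricted to rational $\lambda$, so $T$ is jointly measurable. For $t\ge0$, the event $\{T_\theta>t\}$ is the union over $\lambda\ne0$ of the events $\{\lambda\bar\xi(\theta)>\Lambda_\theta(\lambda)+t/n\}$. Each has probability at most $e^{-t}$ by Markov's inequality. Those with $\lambda>0$ place $\bar\xi(\theta)$ in nested open half-lines, so their union also has probability at most $e^{-t}$. The same holds for $\lambda<0$. Hence $\Pr(T_\theta>t)\le2e^{-t}$.

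The function $F(t)=t-2\log(2+t)$ is convex and strictly increasing on $[0,\infty)$. Integrating the tail bound gives
\[
\E e^{F(T_\theta)}\le\frac14+\int_0^\infty\frac{te^t}{(2+t)^3}\,2e^{-t}\,dt=\frac34.
\]
By Tonelli's theorem and Markov's inequality, $\E_{\theta\sim P}e^{F(T_\theta)}\le9/(4\delta)$ with probability at least $1-\delta/3$. On this event, Jensen's inequality and change of measure give, for every $Q$,
\[
F(\E_{\theta\sim Q}T_\theta)\le\E_{\theta\sim Q}F(T_\theta)\le k-\log(32/9).
\]
On the other hand,
\[
F(nu)=k-2\log\Big(1+\frac{2\log(2+k)}{2+k}\Big)\ge k-2\log(1+2/e)>k-\log(32/9).
\]
Thus $\E_{\theta\sim Q}T_\theta\le nu$.

By the definition of $T_\theta$, we have $\lambda|\bar\xi(\theta)-\mu_\theta|\le T_\theta/n+\Psi_\theta(\lambda)$ for every $\lambda>0$. Therefore, for $0<\lambda<1/c$,
\[
\E_{\theta\sim Q}|\bar\xi(\theta)-\mu_\theta|\le\frac u\lambda+\frac{\lambda s}{2(1-c\lambda)}.
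\]
For $s>0$, choose $1/\lambda=c+\sqrt{s/(2u)}$. The case $s=0$ follows by letting $s\downarrow0$.
\end{proof}

The last tool is a standard second-moment argument for multiple testing; see \citet[Chapter~2]{tsybakov}.

\begin{lemma}[Testing bound]\label{lem:test}
Let $\delta\le1/8$, $0<\epsilon\le p\le1/2$ and $\epsilon^2\le p(1-p)\log(M/\delta)/(2n)$. Let $\rho_0=\mathrm{Bernoulli}(p)^{\otimes M}$, and obtain $\rho_m$ by changing the mean of coordinate $m$ to $p+\epsilon$. Consider $M+1$ instances that differ only in having prompt distributions $\rho_0,\dots,\rho_M$. Suppose that, for each $m$, the values of $J^\star(m)$ under $\rho_0$ and $\rho_m$ differ by $H\epsilon$, where $H>0$. Then every estimator has error at least $H\epsilon/2$ with probability greater than $\delta$ on one of these instances.
\end{lemma}

\begin{proof}
Suppose not. Let $\mathcal A$ be the event that some $\check J(m)$ is at least $H\epsilon/2$ away from the value of $J^\star(m)$ under $\rho_0$. Then $\Pr_0(\mathcal A)\le\delta$, and $\Pr_m(\mathcal A)\ge1-\delta$ for $m\ge1$.

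Given the prompts, all remaining randomness has the same law in every instance. So the likelihood ratio $W_m=d\Pr_m/d\Pr_0$ depends only on the $m$th coordinates of the prompts. Under $\Pr_0$, the $W_m$ are independent, with mean one and second moment
\[
\Big(1+\frac{\epsilon^2}{p(1-p)}\Big)^n\le\sqrt{M/\delta}.
\]
Their average $\overline W$ thus satisfies $\E_0\overline W^2\le1+\delta^{-1/2}$. By Cauchy-Schwarz,
\[
(1-\delta)^2\le\big(\E_0[\overline W\mathbf 1_{\mathcal A}]\big)^2\le\delta+\sqrt\delta,
\]
which is false for $\delta\le1/8$.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Error decomposition}

Integrating $\piref$ and $\pi^\circ$ over the support of $\pi_\theta$ gives $\E_Qe^{-\ell_\theta}\le1$ and $\E_Qe^{-g}\le1$. In particular, the negative parts of $\ell_\theta$ and $g$ are integrable, and
\begin{equation}\label{eq:psi}
\beta\,\E_Q\psi(g)\le\Delta(Q).
\end{equation}

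\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
Since $\Delta(Q)<\infty$, both $g$ and $\ell_\theta$ are integrable. By eq.~\eqref{eq:identity}, $J^{\phi,\tau}(Q)=\E_\rho V-\Delta^\tau(Q)$. The three labelled terms therefore equal $\Jhat-J^{\phi,\tau}$, $J^\phi-J^\star$ and $J^{\phi,\tau}-J^\phi$, evaluated at $Q$. They sum to $\Jhat(Q)-J^\star(Q)$.
\end{proof}

\subsection{Statistical error}\label{app:sampling}

\begin{proof}[Proof of Lemma~\ref{lem:self}]
(a) We have $|h|\le|g|+|\ell_\theta-\ell_\theta^\tau|$. Lemma~\ref{lem:scalar} then gives $\psi(|h|)\le\psi(g)+|\ell_\theta-\ell_\theta^\tau|$. Apply eq.~\eqref{eq:psi}.

(b) Projection onto $[-\tau,\tau]$ is $1$-Lipschitz and fixes $\ell^\circ$, so $|h|\le|g|$. Hence $\psi(|h|)\le\psi(g)$, and eq.~\eqref{eq:psi} applies.

(c) Let $U=h-1+e^{-g}$, so that $\beta\E_QU\le\Delta^\tau(Q)$. Where $\ell_\theta\le\tau$, we have $g\le h$ and so $U\ge\psi(h)\ge\psi(|h|)$. Where $\ell_\theta>\tau$, we have $h\ge\tau-1/\beta\ge2$ and so
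\[
\psi(h)\le h-1+e^{-2}\le\tfrac76(h-1)\le\tfrac76U.
\]
This proves the first claim. For the second, the tangent to $\psi$ at $-2$ gives $\psi(g)\ge(e^2-1)(-g-2)$. Hence
\[
h-g\le(-\ell_\theta-\tau)_+\le(-g-2)_+\le\psi(g)/6.
\]
Take expectations and use eq.~\eqref{eq:psi}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tails}]
If $\Ccov(\theta)<\infty$, Cauchy-Schwarz gives
\[
\E_{D_\theta}e^{\ell_\theta/2}
=\int_{\{\Dtr>0\}}\frac{\rho\,\pi_\theta}{\sqrt{\rholabel\,\piref}}\,\sqrt{\rholabel\,\pi_\theta}
\le\Ccov(\theta).
\]
Averaging over $Q$ bounds $G(Q)$. By Jensen's inequality, $0\le\E_Q\ell_\theta\le2\log G(Q)$. This gives $G(Q)\ge1$ and, since $g\le\ell_\theta+1/\beta$, the bound on $\Delta(Q)$. Finally,
\[
|\ell_\theta-\ell_\theta^\tau|=(|\ell_\theta|-\tau)_+\le e^{(\ell_\theta-\tau)/2}+e^{-\ell_\theta-\tau}.
\]
The right side has mean at most $G(Q)e^{-\tau/2}+e^{-\tau}\le2G(Q)e^{-\tau/2}$.
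\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
We intersect three events, each of probability at least $1-\delta/3$. The first is $|\widehat V-\E_\rho V|\le\varepsilon_0$, by Hoeffding's inequality.

The second is the event of Lemma~\ref{lem:pb} for the per-prompt averages of $\hat r_\phi-\beta\ell_\theta^\tau$. For finite $\tau$, these lie in an interval of length $1+2\beta\tau$. Taking $s=(1+2\beta\tau)^2/4$ and $c=0$ proves (a).

The third is the event of Lemma~\ref{lem:pb} for $\xi_i(\theta)=\frac1K\sum_jh(x_i,y_{i,j}(\theta))$. By eq.~\eqref{eq:identity},
\[
|\widehat\Delta(Q)-\Delta^\tau(Q)|\le\beta\,\E_{\theta\sim Q}|\bar\xi(\theta)-\mu_\theta|.
\]
Using $\log z\le z-1$, then convexity of $f$, and then Lemma~\ref{lem:scalar}(i), we get
\begin{equation}\label{eq:cgf}
\Psi_\theta(\lambda)\le\max_\pm\E f(\pm\lambda\xi_1(\theta))\le\E_{D_\theta}f(\lambda|h|).
\end{equation}

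(b) Here $|h|\le h_{\max}:=\tau+1/\beta$, and $b_\tau=\beta(2+h_{\max})$. Lemma~\ref{lem:scalar}(ii) gives
\begin{equation}\label{eq:second}
\E_Qh^2\le b_\tau S(Q)/\beta^2.
\end{equation}
By eq.~\eqref{eq:cgf} and Lemma~\ref{lem:scalar}(iv), Lemma~\ref{lem:pb} applies with $s=b_\tau S(Q)/\beta^2$ and $c=h_{\max}/3$. Since $\beta c\le b_\tau/2$, this proves (b).

(c) Put $d=\bar\Delta/\beta$ and
\[
A=\frac{\bcov}{3\beta}=\frac2\beta+4\log\Big(8\bar G\Big(1+\frac1{d+u}\Big)\Big)\ge8.
\]
We claim that, for every real $z$,
\begin{equation}\label{eq:pointwise}
A^2f(|z|/A)\le A\psi(z)+4Ae^{-A/4}e^{z/2}.
\end{equation}
For $z\le0$, Lemma~\ref{lem:scalar}(iii) bounds the left side by $f(|z|)=\psi(z)$. For $0\le z\le A$, items (iii) and (ii) bound it by
\[
(e-2)z^2\le(e-2)(A+2)\psi(z)\le A\psi(z).
\]
For $z>A$, it is at most $A^2e^{z/A}\le eA^2e^{(z-A)/2}$, and the inequality $Ae^{-A/4}\le4/e$ completes the claim.

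Next, $\E_Qe^{g/2}\le\bar Ge^{1/(2\beta)}$, and the choice of $A$ gives $e^{-A/4}\bar Ge^{1/(2\beta)}\le(d+u)/8$. So eqs.~\eqref{eq:psi} and~\eqref{eq:pointwise} yield
\[
A^2\,\E_Qf(|g|/A)\le Ad+A(d+u)/2.
\]
Let $0<\lambda<1/A$. By eq.~\eqref{eq:cgf}, the bound $|h|\le|g|$, and Lemma~\ref{lem:scalar}(iii),
\[
\E_{\theta\sim Q}\Psi_\theta(\lambda)\le\lambda^2A^2\,\E_Qf(|g|/A)\le\frac{\lambda^2}2(3Ad+Au).
\]
Lemma~\ref{lem:pb} with $s=3Ad+Au$ and $c=A$ now gives
\[
\E_{\theta\sim Q}|\bar\xi(\theta)-\mu_\theta|\le\sqrt{6Adu}+(\sqrt{2A}+A)u\le\sqrt{6Adu}+\tfrac32Au.
\]
Multiplying by $\beta$ proves (c). It also shows that $\Jhat(Q)$ is well defined and finite when $\tau=\infty$.
\end{proof}

\subsection{Reward shift and clipping}\label{app:shift}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
For $t>0$, write $D=(w\wedge t)\Dtr+\nu_t$. The measure $\nu_t$ is nonnegative, has mass $1-\E_{\Dtr}[w\wedge t]$, and is concentrated on $\{w>t\}$. Apply Cauchy-Schwarz to the first part and $|\eta|\le1$ to the second. This gives $|\E_D\eta|\le\Omega(D)$ for every feasible $\eta$. Letting $t\downarrow0$ shows that $\Omega(D)\le1$.

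For attainment there are three cases. If $L\ge\Dtr(w>0)$, take $\eta=\mathbf 1\{w>0\}$, which has $\E_D\eta=1$. If $L=0$, take $\eta=\mathbf 1\{w=\infty\}$, which has $\E_D\eta=1-\E_{\Dtr}w=\Omega(D)$. Otherwise, by continuity there is a $t>0$ for which $\eta=1\wedge(w/t)$ satisfies $\E_{\Dtr}\eta^2=L$. This $\eta$ is proportional to $w\wedge t$ and equals one on $\{w>t\}$. Both estimates above are then equalities, so $\E_D\eta\ge\Omega(D)$.

The function $\hat r_\phi-r^\star$ is feasible. The variational formula gives $\Omega(D_Q)\le\E_{\theta\sim Q}\Omega(D_\theta)$. When $\Ccov(\theta)<\infty$, letting $t\to\infty$ gives $\Omega(D_\theta)\le\Ccov(\theta)\sqrt L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:guard}]
(a) Fix a prompt, and let $\E$ denote expectation under $\piref$. Put $w=\pi_\theta/\piref$, $\bar w=w\wedge e^\tau$ and $q=\E\bar w\in(0,1]$. Then $\widetilde\pi_\theta=(\bar w+1-q)\piref$. This is the mixture of $(\bar w/q)\piref$ and $\piref$ with weights $q$ and $1-q$. Convexity of the KL divergence gives
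\[
\KL(\widetilde\pi_\theta\|\piref)\le\E[\bar w\log\bar w]-q\log q.
\]
The function $w-\bar w$ is nonnegative, has mean $1-q$, and vanishes unless $\log\bar w=\tau$. Hence
\[
\E[w\ell_\theta^\tau]\ge\E[w\log\bar w]=\E[\bar w\log\bar w]+\tau(1-q).
\]
The loss in reward is $\E[(w-\bar w)r]-(1-q)\E r\le1-q$.

Let $\gamma=\tau_c-\tau$. The three estimates show that, at this prompt, the clipped value of $\pi_\theta$ exceeds the exact value of $\widetilde\pi_\theta$ by at most $\beta\omega(q)$, where
\[
\omega(q)=(\gamma-1)(1-q)-q\log q.
\]
We have $\omega(1)=0$ and $\omega'(q)=-\gamma-\log q$. So the maximum over $(0,1]$ is attained at $q=e^{-\gamma_+}$ and equals $\psi(\gamma_+)$. Averaging over prompts proves the inequality. The coverage claim follows by integrating the per-prompt bound
\[
\E(\bar w+1-q)^2=\E\bar w^2+1-q^2\le\E\bar w^2+2e^\tau(1-q)\le\E w^2
\]
against $\rho^2/\rholabel$.

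(b) Take one prompt, responses $\{0,1\}$, reward $r(y)=y$ and $\piref(1)=a$. Let $\pi(0)=q=e^{-\min\{\gamma,\tau\}}$. As $a\downarrow0$,
\[
\max_{\pi'}J^r(\pi')=\beta\log(1-a+ae^{1/\beta})\to0.
\]
The clipped log ratios of $\pi$ tend to $\tau$ at response $1$ and to $\log q\in[-\tau,0)$ at response $0$. Thus
\[
J^{r,\tau}(\pi)\to(1-q)(1-\beta\tau)-\beta q\log q=\beta\omega(q).
\]
This limit is positive, because $\omega$ decreases strictly to zero on $[e^{-\gamma},1]$. If $\tau\ge\tau_c/2$, then $q=e^{-\gamma}$ and the limit is $\beta\psi(\gamma)$.
\end{proof}

\subsection{PAC-Bayes main bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:sampling}. If $b=b_\tau$, use Lemma~\ref{lem:sampling}(b) together with $S(Q)\le\bar\Delta$, which follows from Lemma~\ref{lem:self}(a,b). Otherwise $b_\tau>\bcov>2+2\beta$. This forces $\beta\tau>1$, so Lemma~\ref{lem:sampling}(c) applies. In both cases,
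\[
|\widehat\Delta(Q)-\Delta^\tau(Q)|\le\sqrt{2b\bar\Delta u}+bu/2.
\]
Adding $\varepsilon_0$ gives the second entry of the minimum. The first entry is Lemma~\ref{lem:sampling}(a), and is infinite if $\tau=\infty$. Lemmas~\ref{lem:decomp} and~\ref{lem:shift} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:guard}]
Work on the same event, write $b=b_\tau$, and omit the argument $Q$. Lemmas~\ref{lem:self}(c) and~\ref{lem:sampling}(b) give $\Delta^\tau\ge0$ and
\begin{equation}\label{eq:relative}
|\widehat\Delta-\Delta^\tau|\le\sqrt{3b\Delta^\tau u}+bu/2.
\end{equation}
Solving this quadratic inequality gives $\sqrt{\Delta^\tau}\le\sqrt{3bu}+(\widehat\Delta_++bu/2)^{1/2}$. Substituting back,
\[
\Delta^\tau\le\widehat\Delta+\sqrt{3b\widehat\Delta_+u}+\big(3+\sqrt{3/2}+\tfrac12\big)bu\le\widehat\Delta+\varepsilon(Q).
\]
Since $\tau\ge\tau_c$, Lemma~\ref{lem:guard}(a) gives
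\begin{equation}\label{eq:guardgap}
\widetilde J^\phi\ge J^{\phi,\tau}=\E_\rho V-\Delta^\tau.
\end{equation}
This proves eq.~\eqref{eq:gapcert}. Eq.~\eqref{eq:cert} follows from $\E_\rho V\ge\widehat V-\varepsilon_0$ and $\widetilde J^\star\ge\widetilde J^\phi-\Omega(\widetilde D_Q)$. The last claim follows from Lemma~\ref{lem:shift} and the coverage statement in Lemma~\ref{lem:guard}(a).
\end{proof}

\subsection{Minimax rate}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Write $R=R_1+R_2+R_3$ in the displayed order. For (a), we prove the lower bounds $R_1/6$, $R_2/20$ and $R_3/2$ separately. The largest of them is at least $R/28$.

\emph{First term.} Take prompts $\{0,1\}$, a single response, rewards $\hat r_\phi=r^\star=x$, and uniform $\rholabel$. All candidates coincide, with $\Delta=L=0$ and $\Ccov^2\le2$. Apply Lemma~\ref{lem:test} to the first candidate, with $M=1$, $p=1/2$, $H=1$ and $\epsilon=R_1/\sqrt8$. It gives the lower bound $\epsilon/2\ge R_1/6$.

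\emph{Second term.} Let $p\in(0,1/2]$, to be chosen below, and set
\[
a=8p/\bar C^2\le1/4,\qquad \epsilon=\min\{p,\tfrac12\sqrt{pv}\}.
\]
Then $\epsilon^2\le p(1-p)v/2$. Use the prompt space $\{0,1\}^M$ and the distributions $\rho_0,\dots,\rho_M$ of Lemma~\ref{lem:test}, with $\rholabel=\rho_0$. The responses are $\{0,1\}$, with $\hat r_\phi=r^\star=y$ and $\piref(0\mid x)=a$. So $L=0$ and $V$ is constant.

Candidate $m$ follows $\pi^\circ$ when the $m$th coordinate $x^{(m)}$ of the prompt is $0$. It outputs response $0$ when $x^{(m)}=1$. Therefore $\Delta(m)=H\rho(x^{(m)}=1)$ and $J^\star(m)=V-\Delta(m)$, where
\[
H=H(p)=\beta\log\frac1{\pi^\circ(0\mid x)}=\beta\log\Big(1+\frac{1-a}ae^{1/\beta}\Big).
\]
Since $(1-a)/a\ge3\bar C^2/(32p)\ge\max\{3,\sqrt{\bar C}/(2p)\}$, we have
\begin{equation}\label{eq:H}
H\ge\beta,\qquad H\ge1+\beta\log\frac{\sqrt{\bar C}}{2p}.
\end{equation}

In every instance, $\rho/\rholabel\le2$, $\rho(x^{(m)}=1)\le2p$ and $\pi^\circ/\piref\le1/(1-a)$. Hence
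\[
\Ccov(m)^2=\E_{D_m}\Big[\frac{\rho}{\rholabel}e^{\ell_m}\Big]
\le2\Big(\frac1{1-a}+\frac{2p}a\Big)\le\frac83+\frac{\bar C^2}2\le\bar C^2.
\]

If $H(1/2)\le\bar\Delta$, choose $p=1/2$. Then eq.~\eqref{eq:H} gives $2pH\ge1+\frac\beta2\log\bar C\ge\bar\Delta/4$. Otherwise choose $p$ with $2pH(p)=\bar\Delta$, which is possible because $pH(p)$ is continuous and tends to zero with $p$. In both cases,
\[
\bar\Delta/4\le2pH\le\bar\Delta.
\]
So $\Delta(m)\le\bar\Delta$, and all the instances are admissible. Moreover, $1/(2p)\ge\max\{1,\beta/\bar\Delta\}$, which gives
\[
\bar C\Big(1+\frac\beta{\bar\Delta}\Big)\le\frac{2\bar C}{2p}\le\Big(\frac{\sqrt{\bar C}}{2p}\Big)^3.
\]
By eq.~\eqref{eq:H}, $\bar b\le3H$. Lemma~\ref{lem:test} now gives the lower bound
\[
\frac{H\epsilon}2=\frac12\min\Big\{pH,\frac12\sqrt{H\cdot pH\cdot v}\Big\}
\ge\frac12\min\Big\{\frac{\bar\Delta}8,\frac12\sqrt{\frac{\bar b\bar\Delta v}{24}}\Big\}\ge\frac{R_2}{20}.
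\]

\emph{Third term.} Take prompts $\{0,1\}$, a single response, $\rho(1)=1$, $\rholabel(1)=\bar C^{-2}$ and $\hat r_\phi=0$. Then $\Delta=0$ and $\Ccov=\bar C$. Both $r^\star=0$ and $r^\star=R_3\mathbf 1\{x=1\}$ satisfy $L\le\bar L$. They generate identical data, and their objectives differ by $R_3$. Under one of them, the error is at least $R_3/2$ with probability at least $1/2$. This proves (a).

\emph{Upper bound.} Suppose $\bar\Delta\ge\bar bv$, so that $\bar bv\le\sqrt{\bar b\bar\Delta v}=R_2$. Apply Theorem~\ref{thm:main} with $\tau=\infty$, a uniform prior, point-mass posteriors and $\bar G=\bar C$. Since $\delta\le1/8$, we have $\varepsilon_0\le R_1$ and $k\le2nv$. Since $k\ge\log8$, we have $nu\le\frac52k$, and so $u\le5v$. Since $8\le\bar C^{3/2}$, we have $\bcov\le30\bar b$. With Lemma~\ref{lem:shift}, the error is at most
\[
R_1+\sqrt{300\,\bar b\bar\Delta v}+75\,\bar bv+R_3\le100R.
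\]
If instead $\bar\Delta<\bar bv$, then $R_2=\bar\Delta$. Hoeffding's inequality and Lemma~\ref{lem:shift} give, with probability at least $1-\delta$,
\[
|\widehat V-J^\star(m)|\le\varepsilon_0+\Delta(m)+\Omega(D_m)\le R\qquad\text{for all }m.\qedhere
\]
\end{proof}

\subsection{Special cases and budget allocation}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
Use the uniform prior and point-mass posteriors, with $b=b_\tau=2+4\beta$. By eq.~\eqref{eq:relative} and the inequality $\sqrt{3b\Delta^\tau u}\le\Delta^\tau/2+3bu/2$, every candidate satisfies $|\widehat\Delta-\Delta^\tau|\le\Delta^\tau/2+2bu$. The selected candidate minimises $\widehat\Delta$. So for every $m$,
\[
\Delta^\tau(\hat\theta)\le2\widehat\Delta(\hat\theta)+4bu\le2\widehat\Delta(m)+4bu\le3\Delta^\tau(m)+8bu.
\]
Conclude with $\Delta^\tau(m)\le\frac76\Delta(m)$ and eq.~\eqref{eq:guardgap}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:budget}]
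Let $\xi_i(\theta)$ be the per-prompt averages of $h$. The law of total variance and eq.~\eqref{eq:second} give
\[
\E_{\theta\sim Q}\Var(\xi_1(\theta))\le s:=\beta^{-2}\big(\sigma^2(Q)+b_\tau S(Q)/K\big).
\]
Also $|\xi_1(\theta)-\mu_\theta|\le2h_{\max}$ and $\Psi_\theta(\lambda)\le\E f(\lambda|\xi_1(\theta)-\mu_\theta|)$. By Lemma~\ref{lem:scalar}(iv), Lemma~\ref{lem:pb} applies with this $s$ and $c=2h_{\max}/3$. Multiply its conclusion by $\beta$ and add $\varepsilon_0$.
\end{proof}

\end{document}
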